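# Converse Theorems and Memory Bounds for Subsystem-Based Control of Strict-Feedback Form Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** *Subsystem-based control* (SBC) and *backstepping* build a feedback for an $n$th-order strict-feedback form (SFF) system one subsystem at a time. This study asks which feedbacks can be built in this way when nonlinear error coordinates and state-dependent gains are allowed. We consider smooth time-invariant plants and feedbacks for which an equilibrium is globally asymptotically and locally exponentially stable. We prove that 1) every such feedback is an SBC law near the equilibrium, and 2) it is an SBC law globally if $n\le2$. In contrast, 3) for every $n\ge3$ some plant has a bounded stabilizing feedback, although every controller with a backstepping-type Lyapunov function and fewer than $n-2$ internal states has an unbounded control law. Finally, 4) $n$ internal states suffice to reproduce every stabilizing feedback.

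## I. Introduction

Recursive design is the standard route to global stabilization of SFF systems. *Backstepping* [1] assigns a fictitious control to each subsystem (SS) and adds one term to a Lyapunov function at each step. Koivumäki, Humaloja, Paunonen, Zhu and Mattila [2], building on *virtual decomposition control* [3], organized the recursion as SBC. There, each SS satisfies its own dissipation inequality, and adjacent inequalities contain a *stability connector* with opposite signs.

This study asks what is given up by designing in this way. If a recursive design needs a large control effort, the cause could be a poor choice of fictitious controls and gains, or it could be the recursion itself. Telling these apart requires a converse theorem.

For linear systems nothing is lost, because the SBC error matrix is a version of the tridiagonal Schwarz matrix behind the Routh test [4], [5]. For nonlinear systems, Ezal, Pan and Kokotović [6] used a Cholesky factorization to give a backstepping law an optimal linearization; see also [7]. These results match a given feedback to first order at the origin. Bounded backstepping [8], [9] gives sufficient conditions for respecting actuator limits. The closest converse result known to us is due to Coron and Praly [10]. They showed that a system with an added integrator can be stabilizable when the original system is not, once the total dimension exceeds two. This cannot happen for SFF systems, where every truncation is stabilizable. Our question concerns the individual feedback.

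The main contribution is to determine, within two, how many controller states recursive design needs in order to reproduce every stabilizing feedback. The number is zero for $n\le2$, and lies between $n-2$ and $n$ for $n\ge3$. The lower bound allows arbitrary time-varying fictitious controls, arbitrary controller dynamics and nonsmooth Lyapunov functions. It also excludes approximation, and so gives an unbounded loss of performance. At high order, a recursive design can therefore avoid such losses on all plants only by carrying almost as many states as the plant.

Section II gives the definitions. Section III constructs the representations, and Section IV proves the obstruction. Section V derives the consequences for performance, and Section VI concludes. The lemmas are proved in the appendices.

## II. The Control Problem

The plant is

$$
\dot x_k=f_k(\pmb x_k)+g_k(\pmb x_k)x_{k+1},\qquad k\in\{1,\dots,n\},\tag{1}
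$$

where $\pmb x_k=(x_1,\dots,x_k)$, $x=\pmb x_n$ and $x_{n+1}=u$. The functions are known and smooth ($C^\infty$), $f_k(0)=0$, and $g_k$ is nowhere zero. We write $\partial_k=\partial/\partial x_k$.

A *stabilizer* is a smooth feedback $u=\varphi(x)$ that makes the origin a globally asymptotically stable equilibrium with a Hurwitz linearization. *Triangular coordinates* are smooth functions $e_k(\pmb x_k)$ that vanish at the origin and together form a diffeomorphism of $\mathbb R^n$.

**Definition II.1.** A smooth feedback is an *SBC law* if, in some triangular coordinates, the closed loop is

$$
\dot e_k=-\lambda_ke_k-b_{k-1}e_{k-1}+b_ke_{k+1},\qquad k\in\{1,\dots,n\}.\tag{2}
$$

Here $b_0=b_n=0$, the other $b_k(\pmb x_{k+1})$ are smooth and nowhere zero, and the $\lambda_k(\pmb x_k)$ are smooth and bounded below by a constant $\beta>0$.

With $\nu_k=e_k^2/2$ and the connectors $s_k=b_ke_ke_{k+1}$, equation (2) gives

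$$
\dot\nu_k\le-\beta e_k^2-s_{k-1}+s_k .
$$

This is the *virtual stability* inequality of [2]. The baseline law of [2] with zero reference has the form (2) after a constant rescaling of its errors.

For the lower bound we use a much larger class.

**Definition II.2.** Consider a controller with $m\ge0$ states,

$$
\dot\eta=h(t,\eta,x),\qquad u=\varphi(t,\eta,x),\qquad\eta\in\mathbb R^m,
$$

with $h,\varphi$ continuous, and locally Lipschitz in $(\eta,x)$. It is *recursive* if there are continuous fictitious controls $x_{k\rm d}(t,\eta,\pmb x_{k-1})$ and a sum of continuous nonnegative functions

$$
V=\nu_0(t,\eta)+\sum_{k=1}^n\nu_k(t,\eta,\pmb x_k)\tag{3}
$$

with the following properties.

- **(R1)** As a function of $x_k$, $\nu_k$ is zero at $x_{k\rm d}$, nonincreasing to its left and nondecreasing to its right.
- **(R2)** $V\ge\underline V(\eta,x)$ for a continuous, radially unbounded $\underline V$.
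- **(R3)** On every solution interval $I$, $V$ decreases by at least $\int_Iw(\eta,x)\,dt$, where $w$ is a fixed continuous function that is positive for $x\ne0$.

**Remark II.1.** Every SBC law is recursive with $m=0$. The form (3) also admits state-dependent weights, nonquadratic terms and dead zones. Parameter estimates, integrators and filters count as components of $\eta$.

Let $m^*(n)$ be the least $m$ such that every stabilizer of every plant (1) of order $n$ is the control law of a recursive controller with at most $m$ states. The problem is to estimate $m^*(n)$ and the loss incurred with fewer states.

Both definitions are invariant under triangular changes of coordinates. The functions $x_1,\dot x_1,\dots,x_1^{(n-1)}$ are triangular coordinates for (1). Hence a given closed loop may be written as

$$
\dot x=\mathbf f(x):=(x_2,\dots,x_n,F(x))^T.\tag{4}
$$

## III. The Proposed Representations

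### A. From Lyapunov Functions to Stability Connectors

The first lemma is the Morse lemma applied to one variable at a time. It is the nonlinear counterpart of the factorization in [6].

**Lemma III.1.** *Let $V(\eta,x)$ be smooth, with positive definite Hessian in $x$, and radially unbounded in $x$ for each $\eta$. Then*

$$
V=\nu_0(\eta)+\tfrac12\sum_ke_k(\eta,\pmb x_k)^2,
$$

*where all functions are smooth, $\nu_0=\min_xV$, $\partial_ke_k>0$, and $x_k\mapsto e_k$ is onto $\mathbb R$. A local decomposition of this form exists near any nondegenerate minimum of a smooth function of $x$.*

*Proof:* See Appendix A.

**Lemma III.2.** *Let $e$ be triangular coordinates with $\partial_ke_k>0$, and let $V=|e|^2/2$. Suppose that along (4)*

$$
\dot V=-\sum_k\lambda_k(\pmb x_k)e_k^2\tag{5}
$$

*with smooth $\lambda_k$. Then (2) holds with smooth $b_k(\pmb x_{k+1})>0$ for $1\le k<n$. The same is true for local coordinates ranging over a cube centered at zero.*

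*Proof:* See Appendix A.

### B. Local Representation at Every Order

**Theorem III.1.** *For every $n$, every stabilizer is an SBC law on a neighborhood of the origin. The gains $\lambda_1,\dots,\lambda_{n-1}$ can be taken constant.*

*Proof:* We use a discounted version of the controllability function [11], constructed by the invariant manifold method of [12]. Let $\mathbf A=D\mathbf f(0)$ and $\mathbf b=(0,\dots,0,1)^T$. Choose $\beta>0$ with $\mathbf A+2\beta I$ Hurwitz, and consider

$$
\dot x=\mathbf f(x)+\mathbf b\mathbf b^Tp,\qquad \dot p=-D\mathbf f(x)^Tp-2\beta p .
$$

The origin is hyperbolic. Its unstable subspace is $x=\mathbf Gp$, where

$$
(\mathbf A+\beta I)\mathbf G+\mathbf G(\mathbf A+\beta I)^T+\mathbf b\mathbf b^T=0 .
$$

Controllability gives $\mathbf G>0$, so the local unstable manifold is a smooth graph over $x$.

The flow multiplies the form $\sum dp_i\wedge dx_i$ by $e^{-2\beta t}$, while tangent vectors of the manifold tend to zero as $t\to-\infty$. The form therefore vanishes on the manifold. Thus the graph is $p=\nabla V(x)$, with $V(0)=0$ and $\nabla^2V(0)=\mathbf G^{-1}$.

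Invariance of the graph says that the left side of

$$
\nabla V\cdot\mathbf f+2\beta V+\tfrac12(\partial_nV)^2=0
$$

has zero gradient. It vanishes at the origin, so the equation holds.

By Lemma III.1, $V=|e|^2/2$ locally, and $\partial_nV=e_n\partial_ne_n$. This gives (5) with $\lambda_k=\beta$ for $k<n$ and $\lambda_n=\beta+(\partial_ne_n)^2/2$. Lemma III.2 completes the proof. ∎

### C. Global Representation up to Order Two

Let $n=2$, and let (4) come from a stabilizer. The origin is the only equilibrium and its linearization is Hurwitz. Hence

$$
F(x_1,0)=-a(x_1)x_1,\qquad \partial_2F(0)<0,
$$

with $a$ smooth and positive.

**Lemma III.3.** *There are a smooth, radially unbounded $U\ge0$ with $U(0)=0$ and a smooth $M>0$ such that, with $\ell=-\dot U$,*

$$
\partial_2U=Mx_2,\qquad \partial_2^2U>0,\qquad \partial_1U(x_1,0)=M(x_1,0)a(x_1)x_1,
$$

$$
\ell(x_1,0)=0,\qquad \partial_2^2\ell\ge4+|\partial_2^2F| .
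$$

*Proof:* See Appendix A.

**Remark III.1.** The function $U$ is built from a weighted version of $\int_0^\infty x_2^2\,dt$. This is the total area that the future trajectory sweeps against the $x_1$-axis. Planar trajectories cannot cross, so a larger initial speed sweeps a larger area. The next lemma moves part of the dissipation into the first SS.

**Lemma III.4.** *There are smooth functions $V_1(x)$ and $\alpha(x_1)$, with $\alpha(0)=0$, that have the following properties, where $D=-\dot V_1$.*

1. *Both $V_1$ and $D$ have positive second derivative in $x_2$, and both attain their minimum over $x_2$ at $\alpha(x_1)$.*
2. *The respective minimum values $W(x_1)$ and $d(x_1)$ vanish at zero. The functions $W'/x_1$ and $d/x_1^2$ are smooth and positive, and $W$ is radially unbounded.*

*Proof:* See Appendix A.

**Theorem III.2.** *For $n\le2$, a smooth feedback is a stabilizer if and only if it is an SBC law.*

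*Proof:* Equation (2) gives $|e(t)|\le e^{-\beta t}|e(0)|$, so every SBC law is a stabilizer.

Conversely, take a stabilizer with $n=2$. By Lemmas III.1 and III.4, $V_1$ is positive definite and radially unbounded, and $D>0$ off the origin. Choose a smooth, positive, nondecreasing $H$ with $H(V_1)D\ge1$ wherever $V_1\ge1$. Put

$$
\psi(v)=\exp\Big(\int_0^vH\Big)-1,\qquad V=\psi(V_1).
$$

Then $\psi'\ge H\psi$, $\psi''\ge H\psi'$ and $\partial_2^2V>0$.

The function $e_1=\operatorname{sgn}(x_1)\sqrt{2\psi(W)}$ is an increasing diffeomorphism of $\mathbb R$. Lemma III.1, with $x_1$ as parameter, gives $V=(e_1^2+e_2^2)/2$ in triangular coordinates. Define

$$
\lambda_1=\frac{\psi'(W)d}{e_1^2},\qquad
\lambda_2=\frac{\psi'(V_1)D-\psi'(W)d}{e_2^2}.
$$

Each numerator vanishes to second order on the zero set of the denominator. Both functions are therefore smooth, and (5) holds.

The gain $\lambda_1$ is positive, and $\lambda_1\ge H(W)d/2\ge1/2$ where $W\ge1$. It therefore has a positive lower bound. For $\lambda_2$, consider

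$$
\frac{\partial_2\big(\psi'(V_1)D\big)}{\partial_2V}
=\frac{\psi''(V_1)}{\psi'(V_1)}D+\frac{\partial_2D}{\partial_2V_1}.
$$

The last term extends to a continuous positive function on $\mathbb R^2$. The other term is nonnegative, and at least one where $V_1\ge1$. The ratio is thus at least $2\beta$ for some $\beta>0$. Integrating in $x_2$ from $\alpha(x_1)$ gives $\lambda_2\ge\beta$, and Lemma III.2 gives (2).

For $n=1$, write $F=-a(x_1)x_1$ and use the same $e_1,\lambda_1$ with $V_1=W=x_1^2$ and $D=d=2ax_1^2$. ∎

### D. Global Representation with $n$ Controller States

**Theorem III.3.** *For every $n$, every stabilizer is the control law of a smooth, time-invariant recursive controller with $n$ states.*

*Proof:* By Kurzweil's converse theorem [13], (4) has a smooth, positive definite, radially unbounded $V_0$ with $\dot V_0<0$ off the origin. Let $\Theta(x)=\kappa(|x|^2)$, with $\kappa$ smooth and convex and $2\kappa'(|x|^2)\ge1+\|\nabla^2V_0(x)\|$. Add the Bregman divergence of $\Theta$ to $V_0$:

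$$
V=V_0(x)+\Theta(x)-\Theta(\eta)-\nabla\Theta(\eta)^T(x-\eta).
$$

Then $\nabla_x^2V\ge I$ and $V\ge V_0+|x-\eta|^2/2$. This gives (R2), and Lemma III.1 gives (3) and (R1). Set

$$
\dot\eta=\nabla^2\Theta(\eta)^{-1}\Big[\int_0^1\nabla^2\Theta\big(\eta+s(x-\eta)\big)\,ds\;\mathbf f(x)+x-\eta\Big].
$$

Differentiation yields $\dot V=\dot V_0-|x-\eta|^2$, which is (R3). ∎

Here $\eta$ is a full copy of the state, used only to generate the fictitious controls. The next section shows that almost all of it can be necessary.

## IV. Obstruction Analysis

We construct a stable plant in which the wall of a tube is reached from the inside of the tube. A recursive Lyapunov function must then be smaller on the wall than inside, in a topological sense. With too few controller states, (R1) forbids this.

Two cases are treated together: $l=2$ gives a time-invariant plant, and $l=1$ a periodic one. Assume $n>l$.

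### A. The Plant

Let $J$ be block diagonal, with planar rotation generators of frequencies $1,\dots,\lfloor n/2\rfloor$, and one further zero entry if $n$ is odd. Let $v$ have entries $(\sqrt2,0)$ in each planar block and $1$ in the remaining position. The components of $e^{-Jt}v$ are orthonormal trigonometric functions, so

$$
B(t):=e^{-Jt}vv^Te^{Jt}
$$

has mean $I$ over $[0,2\pi]$. In particular, $(J,v)$ is controllable. Fix linear coordinates $x$ in which $\dot\zeta=J\zeta+vu$ becomes $\dot x_k=x_{k+1}$ for $k<n$ and $\dot x_n=F_0(x)+u$, with $F_0$ linear.

Split $\zeta=(\zeta',\zeta'')$ orthogonally, with $\zeta''\in\mathbb R^l$.

- For $l=2$, let $\zeta''$ be the block of frequency one.
- For $l=1$, let $\zeta''$ be the component normal to $\{x_1=0\}$.

In both cases $\pmb x_l$ is injective on $\{\zeta'=0\}$. For $l=2$ this holds because, along the free motion in that plane, $x_1$ is a sinusoid and the other $x_k$ are its derivatives. Hence there is a matrix $N$ such that $y=\zeta''-N\zeta'$ is an invertible linear function of $\pmb x_l$.

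Fix $R\ge\max(1,2\|N\|)$, and put $r=|\zeta'|$ and $\rho=|\zeta''|/R$. The tube and its wall are

$$
K=\{y\in A,\ r\le1\},\qquad E=\{y\in A,\ r=1\},\qquad A=\{3R\le|y|\le7R\}.
$$

Let $Q=(\frac14,2)\times(2,8)$, and choose two smooth cutoff functions of $(r,\rho)$:

- $\chi_1$ equals one on $\overline Q$ and has compact support in $(\frac18,4)\times(1,9)$.
- $\chi_2$ equals one on $[\frac12,1]\times[\frac52,\frac{15}2]$ and has compact support in $Q$.

Define

$$
Y(\zeta)=\Big(2\chi_1\zeta',\ \chi_2\big(2-\tfrac5\rho\big)\zeta''\Big),\qquad
X(\zeta)=-\zeta+\sum_{j\ge0}10^jY(10^{-j}\zeta),
$$

and let $\Phi_s$ be the flow of $X$.

**Lemma IV.1.** *The field $X$ is smooth, globally Lipschitz and globally exponentially stable. Moreover, $\Phi_{-\ln2}(E)\subset\operatorname{int}K$, and $\Phi_{-\ln2}(10^jq)=10^j\Phi_{-\ln2}(q)$ for $q\in E$ and integers $j\ge0$.*

*Proof:* See Appendix B.

For $\epsilon\in(0,1]$, the plant is

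$$
\dot x_k=x_{k+1}\ (k<n),\qquad \dot x_n=F+u,\qquad
F=F_0(x)+\epsilon v^Te^{Jt}X(e^{-Jt}\zeta).\tag{6}
$$

If $l=2$, then $X$ commutes with $e^{Jt}$, so $F$ does not depend on $t$. In the variable $\omega=e^{-Jt}\zeta$,

$$
\dot\omega=\epsilon B(t)X(\omega)+e^{-Jt}vu .\tag{7}
$$

The next lemma is first-order averaging, with the dependence on the input made explicit.

**Lemma IV.2.** *For each $s_0>0$ there is $C$, independent of $\epsilon$, such that all solutions of (7) satisfy*

$$
\big|\Phi_{-\epsilon(t-t_0)}(\omega(t))-\omega(t_0)\big|\le C\Big(\epsilon|\omega(t_0)|+\int_{t_0}^t|u|\Big)\tag{8}
$$

*for $0\le\epsilon(t-t_0)\le s_0$. For all small $\epsilon$, (6) is globally exponentially stable with $u=0$.*

*Proof:* See Appendix B.

### B. The Lower Bound

Sublevel sets of $V$ lie in $\mathbb R^m\times\mathbb R^n$. We need a notion of lying over $K$ that survives perturbations of the flow.

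Let $\pi(\eta,x)=x$. We use finite singular chains with coefficients in $\mathbb Z_2$. If the boundary of an $n$-chain $\sigma$ has no point over $p\in\mathbb R^n$, its *degree* at $p$ is the class of $\pi\sigma$ in $H_n(\mathbb R^n,\mathbb R^n\setminus\{p\})=\mathbb Z_2$. The degree is additive, locally constant in $p$, and zero off the support of $\pi\sigma$. It is unchanged by subdivision, and by homotopies that keep the projected boundary away from $p$.

**Definition IV.1.** An $n$-chain *covers* a set if its degree is defined and equals one at every point of the set.

A chain covering a compact set can be *trimmed* to lie over any given neighborhood of that set. To do so, subdivide it finely and discard the simplices whose projections miss the set.

**Lemma IV.3.** *Let $V$ have the form (3) and satisfy (R1), with $m<n-l$. Fix $t$, and let $O$ be a strict sublevel set of $V(t,\cdot,\cdot)$. If a chain in $O$ covers $10^jE$, then a chain in $O$ covers $10^jK$.*

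*Proof:* See Appendix B.

**Remark IV.1.** For $n=3$, $l=2$ and $m=0$, the lemma says only that sublevel sets are convex in the $x_3$ direction. In general it uses the principle that partial convexity removes homology in high degrees, familiar from the Andreotti–Frankel theorem [14].

**Theorem IV.1.** *Let $n\ge3$. There are a smooth, globally Lipschitz $F(x)$ and constants $c,T>0$ for which the plant*

$$
\dot x_k=x_{k+1}\ (k<n),\qquad \dot x_n=F(x)+u
$$

*has the following properties.*

1. *It is globally exponentially stable with $u=0$.*
2. *For every recursive controller with $m\le n-3$ states and every integer $j\ge0$, some closed-loop solution satisfies*

$$
c\,10^j\le|x(t)|\le 10^j/c\quad(t\in I),\qquad \int_I|u|\,dt\ge c\,10^j\tag{9}
$$

*on an interval $I$ of length at most $T$.*

*If $F$ may also depend periodically on time, the same holds for $n\ge2$ and $m\le n-2$.*

*Proof:* Use (6) with $l=2$ or $l=1$, respectively, so that $m<n-l$. Distances are measured in $\zeta$.

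*Choice of constants.* By Lemma IV.1, we can choose $\delta>0$ smaller than the distance from $\Phi_{-\ln2}(E)$ to the complement of $K$, with $3\delta\le\operatorname{dist}(0,K)$. Let $K^+$ be the closed $\delta$-neighborhood of $K$. Take $C$ from Lemma IV.2 with $s_0=\ln2$. Choose $\epsilon$ so that property 1 holds and

$$
C\epsilon\max_{K^+}|\zeta|\le\delta/2,\qquad T:=(\ln2)/\epsilon\in2\pi\mathbb N .
$$

Then $\omega=\zeta$ at multiples of $T$. Let $c\le\delta/(2C)$.

By (R2) and (R3), closed-loop solutions exist for all forward time. Consider one that starts over $10^jK^+$ at a time $t_0=iT$. As long as $t\le t_0+T$ and $\int_{t_0}^t|u|\le c10^j$, (8) gives

$$
\big|\Phi_{-\epsilon(t-t_0)}(\omega(t))-\omega(t_0)\big|\le\delta10^j .\tag{10}
$$

We have $|\omega(t_0)|\ge2\delta10^j$, and the maps $\Phi_s$, $|s|\le\ln2$, are uniformly Lipschitz and fix zero. So $|x(t)|$ lies between two fixed positive multiples of $10^j$. Decrease $c$ so that this implies the first part of (9). No constant depends on $j$ or on the controller.

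*Contradiction.* Suppose property 2 fails for some controller and some $j$. Then $\int|u|$ cannot reach $c10^j$ on these solution segments. Hence (10) and the first part of (9) hold on all of $[t_0,t_0+T]$.

A large triangulated cube in $\{\eta=0\}$ covers $10^jK$. It lies in $\{V(0,\cdot,\cdot)<c_0\}$ for some $c_0$. Let $w_0>0$ be the minimum of $w$ on the compact set $\{\underline V\le c_0,\ |x|\ge c10^j\}$, and put

$$
O_i=\{(\eta,x):V(iT,\eta,x)<c_0-iTw_0\}.
$$

We show by induction that every $O_i$ contains a chain covering $10^jK$.

Let $\sigma$ be such a chain, trimmed to lie over $10^jK^+$. Let $\Psi$ be the closed-loop transition map from $iT$ to $(i+1)T$. By (R3), $\Psi\sigma$ lies in $O_{i+1}$.

Take $q\in10^jE$ and $p=\Phi_{-\ln2}(q)$. The projected boundary of $\sigma$ lies outside $10^jK$, and is therefore farther than $\delta10^j$ from $p$. By (10), the straight-line homotopy from $\pi$ to $\Phi_{-\ln2}\circ\pi\circ\Psi$ keeps this boundary away from $p$. Since $\Phi_{-\ln2}$ is a homeomorphism, $\Psi\sigma$ has degree one at $q$.

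Thus $\Psi\sigma$ covers $10^jE$, and Lemma IV.3 completes the induction. But $V\ge0$, so $O_i$ is empty for large $i$. This is a contradiction. ∎

**Remark IV.2.** The periodic case with $n=2$ shows that Theorem III.2 does not extend to time-varying feedbacks. Dynamic surface control [15] carries $n-1$ filter states, so neither bound excludes it.

## V. Consequences for Control Performance

**Theorem V.1.** *We have $m^*(1)=m^*(2)=0$. For each $n\ge3$, the following hold.*

1. *$n-2\le m^*(n)\le n$.*
2. *Some globally Lipschitz, open-loop unstable plant (1) with all $g_k=1$ has a stabilizer bounded by one, but no recursive controller with at most $n-3$ states and a bounded control law.*
3. *For every nondecreasing $\gamma:[0,\infty)\to(0,\infty)$, there is a plant (1) with the following property for the cost $\int_0^\infty(|x|^2+u^2)\,dt$. One stabilizer costs at most a constant times $|x(0)|^2$. Every static, time-invariant recursive controller costs at least $\gamma(|x(0)|)$ along some unbounded sequence of initial states.*

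*Proof:* The values for $n\le2$ follow from Theorem III.2. For $n\ge3$, take $F$ from Theorem IV.1. The stabilizer $u=0$ cannot satisfy (9). Together with Theorem III.3, this proves statement 1.

For statement 2, use $\dot x_n=F(x)+\tanh(Gx_n)+u$, with $G$ so large that the linearization has positive trace. The feedback $u=-\tanh(Gx_n)$ is a stabilizer. If $\varphi$ is the law of a recursive controller for this plant, then $\varphi+\tanh(Gx_n)$ is one for the plant of Theorem IV.1. By (9),

$$
|\varphi|\ge c^2|x|/T-1
$$

at points with arbitrarily large $|x|$.

For statement 3, use $\dot x_n=F(x)+g(x)u$. The feedback $u=0$ has quadratically bounded cost. Choose a smooth $g>0$ such that, for every $j\ge0$,

$$
g(x)^2\le\frac{c^2\,10^{2j}}{T\gamma(10^j/c)}\qquad\text{when } c10^j\le|x|\le10^j/c .
$$

This is possible because these shells form a locally finite family. Apply (9) to the input $gu$. The Cauchy–Schwarz inequality gives $\int_Iu^2\ge\gamma(10^j/c)$. Take the state at the start of $I$ as the initial state. ∎

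**Remark V.1.** By Lemma III.1, a stabilizer needs no controller states if it has a smooth, radially unbounded, strict Lyapunov function whose Hessian is everywhere positive definite. The losses above therefore come from nonconvexity. By Theorem III.1, they cannot be detected near the equilibrium.

## VI. Conclusions

This study proved converse theorems for recursive stabilization of smooth SFF systems. With nonlinear error coordinates and state-dependent gains, the connector structure of SBC describes every stabilizer locally, and globally up to order two. From order three on, the recursion can itself force unbounded control laws on plants where bounded ones exist. No choice of fictitious controls, gains or Lyapunov terms removes this loss with fewer than $n-2$ controller states, while $n$ states always do. The exact value of $m^*(n)$ among $n-2$, $n-1$ and $n$ is not determined here.

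## Appendix A. Proofs of Lemmas III.1–III.4

*Proof of Lemma III.1:* The minimizer $\alpha$ of $V$ in $x_n$ is unique, and it is smooth by the implicit function theorem. Suppressing the other variables, put

$$
e_n=(x_n-\alpha)\Big(2\int_0^1(1-s)\,\partial_n^2V\big(\alpha+s(x_n-\alpha)\big)\,ds\Big)^{1/2}.
$$

Taylor's formula gives $V=V(\alpha)+e_n^2/2$. We have $\partial_ne_n>0$ at $\alpha$ by this definition, and elsewhere because $e_n\partial_ne_n=\partial_nV$. Radial unboundedness makes $e_n$ onto.

The Hessian of $V(\alpha)$ in $\pmb x_{n-1}$ is a Schur complement of a positive definite matrix. So $V(\alpha)$ satisfies the same hypotheses, and induction applies. The local argument is identical. ∎

*Proof of Lemma III.2:* Work in the coordinates $e$, and let $G_k=\dot e_k+\lambda_ke_k$. For $k<n$, this function depends only on $e_1,\dots,e_{k+1}$, and $\partial G_k/\partial e_{k+1}>0$. By (5),

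$$
s_k:=\sum_{i\le k}e_iG_i=-\sum_{i>k}e_iG_i .
$$

The first sum is independent of $e_{k+2},\dots,e_n$. Setting these variables to zero in the second sum shows that $s_k=0$ when $e_{k+1}=0$. Since $s_k=s_{k-1}+e_kG_k$, it also vanishes when $e_k=0$.

Hence $s_k=b_ke_ke_{k+1}$ with smooth $b_k(\pmb x_{k+1})$, and $G_k=b_ke_{k+1}-b_{k-1}e_{k-1}$. Finally, $b_ke_{k+1}=G_k-G_k|_{e_{k+1}=0}$, so $b_k>0$. ∎

*Proof of Lemma III.3:* Let $\kappa$ be smooth, convex and nondecreasing, with $\kappa(|x|^2)\ge2+|\partial_2^2F(x)|$. Following Massera's construction [16], define

$$
V_0(x(0))=\int_0^\infty\kappa(|x(t)|^2)\,x_2(t)^2\,dt .
$$

By the variational equations and the Hurwitz assumption, the solution and all its derivatives with respect to $x(0)$ decay exponentially, uniformly on compact sets. Thus $V_0$ is smooth.

*Radial unboundedness.* For each integer $i\ge1$, choose $t_i>0$ such that solutions from $|x|=i+1$ stay in $|x|\ge i$ for time $t_i$. The minimum $c_i$ of $\int_0^{t_i}x_2^2\,dt$ over these solutions is positive, because $x_2$ vanishes on an interval only at an equilibrium. Require also $\kappa(i^2)\ge i/c_i$. Then $V_0\ge i$ on $|x|\ge i+1$.

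*Monotonicity in $x_2$.* Writing $\kappa$ for $\kappa(|x|^2)$, we have

$$
x_2\partial_1V_0+F\partial_2V_0=-\kappa x_2^2 .
$$

Since $F(x_1,0)\ne0$ for $x_1\ne0$, the derivative $\partial_2V_0$ vanishes on $x_2=0$. There is thus a smooth $\mu$ with

$$
\partial_2V_0=\mu x_2,\qquad \partial_1V_0=-\mu F-\kappa x_2 .\tag{11}
$$

Equality of the mixed derivatives gives a forced version of Jacobi's multiplier equation:

$$
\dot\mu+\mu\,\partial_2F=-\partial_2(\kappa x_2)<0 .
$$

Along any solution, $\mu\exp\int_0^t\partial_2F$ is therefore strictly decreasing. It tends to zero because $\partial_2F(0)<0$. Hence $\mu>0$ everywhere.

*Convexity in $x_2$.* Wherever $\partial_2V_0=0$, we have $\partial_2^2V_0=\mu>0$. By compactness of sublevel sets, there is a smooth, positive, nondecreasing $H_0$ with

$$
H_0(V_0)(\partial_2V_0)^2+\partial_2^2V_0>0 .
$$

Let $\psi_0(0)=0$ and $\psi_0'(v)=\exp\int_0^vH_0$. Put $U=\psi_0(V_0)$ and $M=\psi_0'(V_0)\mu$. Since $\psi_0''=H_0\psi_0'$ and $\psi_0'''\ge H_0\psi_0''$, both $U$ and $\psi_0'(V_0)$ have positive second derivative in $x_2$.

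The three factors of $\ell=\psi_0'(V_0)\,\kappa\,x_2^2$ are nonnegative, convex in $x_2$, and minimal at $x_2=0$. The product rule gives $\partial_2^2\ell\ge2\psi_0'(V_0)\kappa\ge2\kappa$. The remaining identities follow from (11). ∎

*Proof of Lemma III.4:* Let $P(x_1)=\varepsilon(x_1)x_1$, where $\varepsilon$ is smooth and positive and $|P|,|P'|\le1$. A partition of unity with small coefficients gives such an $\varepsilon$ below any prescribed positive continuous function.

For $\varepsilon$ small in this sense, $\partial_2U(x_1,\alpha)=-P$ has a unique smooth solution, and

$$
\alpha=-\frac{\varepsilon x_1}{M(x_1,\alpha)},\qquad|\alpha|\le1,\qquad M(x_1,\alpha)\ge\tfrac12M(x_1,0).\tag{12}
$$

Define

$$
D_0=-\frac{d}{dt}(U+Px_2)=\ell-P'x_2^2-PF .
$$

Lemma III.3 gives $\partial_2^2D_0\ge2$. Let $Z(0)=0$ and $Z'(x_1)=\partial_2D_0(x_1,\alpha(x_1))$, and set

$$
V_1=U+Px_2+Z(x_1).
$$

Then $D=D_0-Z'x_2$, and statement 1 follows.

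Integration by parts gives

$$
d=\varepsilon ax_1^2-\int_0^\alpha s\,\partial_2^2D_0(x_1,s)\,ds .
$$

For $|s|\le1$, $\partial_2^2D_0$ is bounded by a continuous function of $x_1$ that does not depend on $\varepsilon$. By (12), the integral is at most $C(x_1)\varepsilon^2x_1^2$, with $C$ continuous and independent of $\varepsilon$. Decreasing $\varepsilon$ gives $d\ge\varepsilon ax_1^2/2$. Since $d(0)=0$, the function $d/x_1^2$ is smooth and positive.

On $x_2=\alpha$ we have $\partial_2V_1=0$, so $W'\alpha=-d$. With (12), this gives

$$
W'/x_1\ge\tfrac14a(x_1)M(x_1,0).
$$

Thus $W'/x_1$ is smooth and positive. Since $W(0)=0$, integration yields $W\ge U(x_1,0)/4$, which is radially unbounded. ∎

## Appendix B. Proofs of Lemmas IV.1–IV.3

*Proof of Lemma IV.1:* Use the norm $\|\zeta\|=\max(r,\rho)$. The support of $Y$ is a compact subset of $1<\|\zeta\|<9$. The terms defining $X$ therefore have disjoint supports and a common derivative bound, so $X$ is smooth and globally Lipschitz. Near each sphere $\|\zeta\|=10^j$ we have $X=-\zeta$, so the corresponding balls are forward invariant.

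Consider a solution with $\|\zeta\|\le10$. Outside $Q$ it satisfies $\dot\rho=-\rho$. Hence the times at which $2<\rho<8$ form an interval. During this interval, $\dot r=r$ whenever $\frac14\le r\le2$. The solution therefore visits $Q$ at most once, for time at most $\ln8$.

It follows that $\rho\le1$ after time at most $\ln10+2\ln8$. From then on $\dot\zeta=-\zeta$. Thus $\|\zeta\|\le1$ by time $T_0=2\ln80$. By scaling, every solution passes from $\|\zeta\|\le10^{j+1}$ to $\|\zeta\|\le10^j$ within time $T_0$. Since $X=-\zeta$ on the unit ball, this proves global exponential stability.

On $E$ we have $r=1$ and $|\rho-5|\le5/2$. In the rectangle $[\frac12,1]\times[\frac52,\frac{15}2]$ the dynamics are $\dot r=r$ and $\dot\rho=\rho-5$. After backward time $\ln2$, we obtain $r=1/2$ and $|\rho-5|\le5/4$. Then $\big||y|/R-5\big|\le3/2<2$, so the point lies in the interior of $K$. Along this backward orbit $X(10^j\zeta)=10^jX(\zeta)$, which gives the last claim. ∎

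*Proof of Lemma IV.2:* Let $L=|\omega(t_0)|+\int_{t_0}^t|u|$. Implied constants below depend only on $s_0$ and the fixed data $J,v,X$. Gronwall's inequality gives $\sup|\omega|=O(L)$ and $\int|\dot\omega|=O(L)$ on $[t_0,t]$.

The matrix $B-I$ has a bounded primitive, and $DX$ is bounded. Integration by parts therefore gives $\epsilon\int(B-I)X(\omega)=O(\epsilon L)$. Hence

$$
\omega(t)=\omega(t_0)+\epsilon\int_{t_0}^tX(\omega)+O\Big(\epsilon|\omega(t_0)|+\int_{t_0}^t|u|\Big).
$$

A second application of Gronwall's inequality bounds $\omega(t)-\Phi_{\epsilon(t-t_0)}(\omega(t_0))$ by a multiple of the same remainder. The Lipschitz bound for the backward flow then gives (8).

For $u=0$, choose $s_0$ with $|\Phi_{s_0}(\omega)|\le|\omega|/4$ for all $\omega$, and let $C\epsilon\le1$. By (8), $|\omega|$ is at least halved over every interval of length $s_0/\epsilon$, with bounded growth in between. ∎

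*Proof of Lemma IV.3:* Rescaling $x$, we may take $j=0$. Use the linear coordinates $(y,\zeta')$.

Suppose first that $n-l=1$, so $m=0$. Then $E\subset O$. Every point of $K$ lies between two points of $E$ on a line in the $x_n$ direction, so (R1) gives $K\subset O$. Trimming a large triangulated cube gives the required chain.

Now let $n-l\ge2$, and put $O'=O\cap\{y\notin A\}$.

*Step 1: $H_{n-1}(O,O')=0$.* Move $x_n$ linearly to $x_{n\rm d}$. Next move $x_{n-1}$ to $x_{(n-1)\rm d}$ while keeping $x_n=x_{n\rm d}$, and continue down to $x_{l+1}$. By (R1), this deformation does not increase $V$, and it fixes $(\eta,y)$. Thus $(O,O')$ is homotopy equivalent to $(\Omega,\Omega\setminus S)$, where $\Omega\subset\mathbb R^{m+l}$ is a strict sublevel set of $\nu_0+\dots+\nu_l$, and $S=\Omega\cap\{y\in A\}$.

We use the following standard fact [17, Thm. VI.7.8]. If $S$ is closed in a manifold $\Omega$, then $H_i(\Omega,\Omega\setminus S;\mathbb Z_2)$ is zero for $i>\dim\Omega$. For $i=\dim\Omega$, it is the group of compactly supported, locally constant $\mathbb Z_2$-valued functions on $S$.

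If $m+l<n-1$, the claim follows at once. If $m+l=n-1$, then $m\ge1$. For fixed $y$, the slice of $S$ is open in $\mathbb R^m$, and so has no nonempty compact open subset. Every such function on $S$ is therefore zero.

*Step 2: the inner boundary.* Let $\sigma$ cover $E$. Subdivide until the projected simplices of $\partial\sigma$ have diameter smaller than the distance from the projected boundary to $E$. A simplex of $\partial\sigma$ that contains a point with $y\in A$ then contains no point with $r=1$. Write

$$
\partial\sigma=\tau_0+\tau_-+\tau_+ .
$$

Here $\tau_0$ collects the simplices that lie in $O'$. The others lie entirely in $r<1$ or entirely in $r>1$, and they form $\tau_-$ and $\tau_+$.

We have $\partial\tau_-=\partial\tau_0+\partial\tau_+$, and the supports of $\tau_-$ and $\tau_+$ are disjoint. Hence $\partial\tau_-$ lies in $O'$. By Step 1, there are chains $\sigma_1$ in $O$ and $\tau_1$ in $O'$ with $\partial\sigma_1=\tau_-+\tau_1$.

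*Step 3: the degree.* The boundary of $\sigma+\sigma_1$ is $\tau_0+\tau_1+\tau_+$, which has no point over $K$. For $(y,\zeta')\in E$, the ray $\{(y,s\zeta'):s\ge1\}$ misses the projected boundary of $\sigma_1$. So $\sigma_1$ has degree zero on $E$, and $\sigma+\sigma_1$ has degree one there. Every point of $K$ is joined to $E$ within $K$. Therefore $\sigma+\sigma_1$ covers $K$. ∎

## References

[1] M. Krstić, I. Kanellakopoulos and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.

[2] J. Koivumäki, J.-P. Humaloja, L. Paunonen, W.-H. Zhu and J. Mattila, "Subsystem-based control with modularity for strict-feedback form nonlinear systems," arXiv:2109.03222, 2021.

[3] W.-H. Zhu, *Virtual Decomposition Control*. Springer, 2010.

[4] H. R. Schwarz, "Ein Verfahren zur Stabilitätsfrage bei Matrizen-Eigenwertproblemen," *Z. Angew. Math. Phys.*, vol. 7, 1956.

[5] P. C. Parks, "A new proof of the Routh–Hurwitz stability criterion using the second method of Liapunov," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

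[6] K. Ezal, Z. Pan and P. V. Kokotović, "Locally optimal and robust backstepping design," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[7] S. Benachour, H. Stein Shiromoto and V. Andrieu, "Locally optimal controllers and globally inverse optimal controllers," arXiv:1502.03415.

[8] R. Freeman and L. Praly, "Integrator backstepping for bounded controls and control rates," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[9] F. Mazenc and A. Iggidr, "Backstepping with bounded feedbacks," *Syst. Control Lett.*, vol. 51, 2004.

[10] J.-M. Coron and L. Praly, "Adding an integrator for the stabilization problem," *Syst. Control Lett.*, vol. 17, 1991.

[11] J. M. A. Scherpen, "Balancing for nonlinear systems," *Syst. Control Lett.*, vol. 21, 1993.

[12] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM J. Control*, vol. 7, 1969.

[13] J. Kurzweil, "On the inversion of Lyapunov's second theorem on stability of motion," *Amer. Math. Soc. Transl.*, ser. 2, vol. 24, 1963.

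[14] A. Andreotti and T. Frankel, "The Lefschetz theorem on hyperplane sections," *Ann. of Math.*, vol. 69, 1959.

[15] D. Swaroop, J. K. Hedrick, P. P. Yip and J. C. Gerdes, "Dynamic surface control for a class of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[16] J. L. Massera, "On Liapounoff's conditions of stability," *Ann. of Math.*, vol. 50, 1949.

[17] G. E. Bredon, *Topology and Geometry*. Springer, 1993.
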